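# Experience Generalization That Does Not Vanish: the Convergence of Minimax-QS Is Undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax-QS accelerates reinforcement learning in Markov games by spreading each experience to similar states. It is known to converge if the spreading vanishes quickly enough, or if actions come from a fixed policy. We study the case in which the spreading is constant and the learner acts ε-greedily on its own estimates. We prove that such a learner can be programmed: for every polynomial differential equation whose solutions cannot leave a cube, there is a finite game in which the action values follow that equation, with errors that vanish almost surely. We then prove that no algorithm decides whether Minimax-QS converges with probability one. This holds for one fixed game in which only the rewards vary, for arbitrarily weak spreading, and for every nonincreasing Robbins–Monro schedule of learning rates. For the rates $1/t$, no algorithm even separates games that converge with probability one from games that converge with probability at most 0.01. The results include ordinary Q-learning with state aggregation.

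**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; F.1.1 [**Computation by Abstract Devices**]: Models of Computation—*Computability theory*

**General Terms**

Algorithms, Theory

**Keywords**

reinforcement learning, Markov games, experience generalization, state aggregation, stochastic approximation, undecidability.

## 1. INTRODUCTION

A reinforcement learning (RL) agent that stores one value per state and action must visit every state many times. Experience generalization reduces this cost by letting one transition update the values of similar states [18]. Ribeiro, Pegoraro and Costa [17] added it to Littman's Minimax-Q [14] and called the result Minimax-QS.

Their convergence result requires the generalization to die out. If it persists, the values learned depend on how often each state is visited, and those frequencies depend on the values through the action policy. They observed that no simple convergence guarantee is available for this loop. It is nevertheless the loop that runs in their experiments with constant spreading, and in any ε-greedy learner that aggregates states. One would like to know when it converges.

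We show that this question has no algorithmic answer. There are three results.

- The action values can follow any polynomial flow on a cube, and the flow is selected by the rewards alone (Theorem 1).
- Convergence with probability one is undecidable. Moreover, every sound and mechanically checkable convergence criterion misses some convergent games (Theorem 2).
- It is undecidable whether the learner eventually prefers the optimal action in a given state, even if it is promised to settle on one particular action with probability 0.99 (Theorem 3).

All three concern the actual stochastic algorithm, started from the zero table.

Convergence under a fixed, persistently exploring policy was established in [18], [20], [21]. For policies that depend on the values, earlier work exhibits particular failures: chattering [10], missing or multiple fixed points [13], [16], attraction to surfaces where the greedy action switches [9], and cycles [7], [11]. Those examples leave room for a complete convergence test. The closest results of the present kind are due to Andrade, Frongillo and Piliouras, who showed that replicator dynamics in matrix games can approximate general flows [1] and simulate Turing machines [2]. Their systems, like those in [5], are free of noise. This matters, because persistent noise can make long-run behavior computable [6]. Our construction must work through the sampling noise of RL.

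Several tools are borrowed. The average output of a rapidly switching relay is the equivalent control of sliding-mode theory [22], and sliding modes in ε-greedy learning were studied in [9]. Using indifference between two actions to do arithmetic is familiar from equilibrium computation [8]. We compare the iterates with a flow in the manner of [4]. Testing integrality with sines is Richardson's idea [19], and the elimination of $\pi$ from such tests was studied in [12].

## 2. LEARNING WITH CONSTANT SPREADING

This section fixes the model and the algorithm.

### 2.1 Markov Games

A game has finitely many states. In state $s$ the learner chooses an action $a$ and the opponent an action $\bar a$, from finite sets that may depend on $s$. The learner receives a reward, and the next state is drawn at random. A *play* ends at a terminal state of value zero, and the next play starts from a fixed distribution. The index $t=1,2,\dots$ counts steps across all plays.

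### 2.2 Minimax-QS

Similarity is given by an undirected graph on the states. We use the exponential form of [17],

$$g(s,s')=\tau^{\operatorname{dist}(s,s')},$$

with $g=0$ between different components of the graph. After the experience $(s_t,a_t,\bar a_t,r_t,s_{t+1})$, every table entry with actions $(a_t,\bar a_t)$ is updated by

$$Q_{t+1}(s,a_t,\bar a_t)=Q_t(s,a_t,\bar a_t)+\alpha_t\,g(s_t,s)\,[\,r_t+\gamma \hat V_t(s_{t+1})-Q_t(s,a_t,\bar a_t)\,], \tag{1}$$

where $\hat V_t(s)=\max_a\min_{\bar a}Q_t(s,a,\bar a)$. The other entries do not change.

Throughout, $\gamma,\varepsilon\in(0,1)$ and $\tau\in(0,1]$ are arbitrary fixed rationals. The values $\gamma=0.9$, $\varepsilon=0.2$, $\tau=0.7$ of [17] are one possible choice. For $\tau=1$ the algorithm is state aggregation.

The table starts at zero. With probability $\varepsilon$ the learner picks an available action uniformly. Otherwise it picks a greedy action, breaking ties by a fixed order. A deterministic schedule $\alpha_t\in(0,1]$ is *admissible* if it is nonincreasing, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

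In our games the opponent has a single action, so we omit $\bar a$. The results therefore hold for Markov decision processes as well.

## 3. PROGRAMMING MINIMAX-QS

Call a vector field $F$ *inward* on a cube if, for each $j$, we have $F_j\le0$ on the face where $x_j$ is largest and $F_j\ge0$ on the opposite face.

**THEOREM 1.** *For all $n,N\ge1$ and $\eta\in(0,1)$ there is a game with a similarity graph, specified except for its rewards, in which every play lasts four steps and which has the following property.*

*Let $F$ be a polynomial field of degree at most $N$ that is inward on $[-1,1]^n$. Then there are rewards and a constant $\omega\in(0,1]$, both independent of $\eta$, for which the following holds under every admissible schedule. Put $\theta_k=\eta\omega\sum_{l=0}^{k-1}\alpha_{4l+1}$. For $\theta_k\le\theta<\theta_{k+1}$, let $x(\theta)\in\mathbb R^n$ list the half-differences of $n$ designated pairs of entries after $k$ plays. There is a bounded Lipschitz random curve $z$, with $z(0)=0$, whose errors*

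$$\Delta_i=\operatorname*{ess\,sup}_{i\le\theta\le i+1}\big(|x-z|+|\dot z-F(z)|\big)$$

*satisfy, for every integer $q\ge0$,*

$$\mathbb E\sum_{i\ge0}(1+i)^q\Delta_i^2\;\le\;C_q\,\eta\sum_t\alpha_t^2\,(1+\alpha_1+\dots+\alpha_t)^q. \tag{2}$$

*The constant $C_q$ does not depend on $\eta$ or on the schedule. Almost surely, the whole table converges if and only if $x$ does. If $F$ has rational coefficients, the rewards are rational, and they and $C_q$ are computable from $F$.*

Taking $q=0$ shows that $\Delta_i\to0$ almost surely. The parameter $\eta$ is the probability that a play does anything at all, and it affects only the start distribution. Making it small makes all the errors small at once, with high probability.

### 3.1 The Game

Choose a rational $h\in(0,1]$ with $h|\partial F_j/\partial x_j|\le1$ on the cube for all $j$, and let $\Phi(x)=x+hF(x)$. Each $\Phi_j$ is nondecreasing in $x_j$. Since $F$ is inward, $\Phi$ maps the cube into itself.

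For a word $w=j_1\cdots j_l$ over $\{1,\dots,n\}$ with $0\le l\le N$, write $x^w=x_{j_1}\cdots x_{j_l}$. Fix an expansion $\Phi_j=\sum_w\Phi_{j,w}x^w$.

The game is assembled from *units*. Each unit owns two table entries $q^+$ and $q^-$, located at states called *hubs*.

- There is a *register* for each $j=1,\dots,n$. It has two hubs $j^+$ and $j^-$. Hub $j^b$ has the single action $b$, and its entry is $q^b$.
- There is a *relay* for each word $w$, and a further relay $o_j$ for each $j$. A relay has one hub, with actions $+$ and $-$ and entries $q^+$ and $q^-$. Ties favor $+$.

Units are connected by *wires*. A wire has a source relay, a target unit, and a *load*, which is a number or a register. The wires are as follows; the constant $\beta_0$ is fixed in Section 3.2.

| For each | Source | Target | Load |
|---|---|---|---|
| nonempty word $w=vj$ | $v$ | $w$ | register $j$ |
| nonempty word $w$ | $w$ | $w$ | $-\gamma$ |
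| $j$ and word $w$ | $w$ | $o_j$ | $\Phi_{j,w}$ |
| $j$ | $o_j$ | $o_j$ | $-1$ |
| $j$ | $o_j$ | register $j$ | $\beta_0$ |

Let $W$ be the number of wires and $R_0$ the largest absolute value of a numerical load. With probability $1-\eta$ a play is idle. Otherwise it runs as follows.

1. It starts at a relay, chosen with probability proportional to its number of outgoing wires. The learner picks $a=\pm1$. An outgoing wire is drawn uniformly, and the play moves to a *gate* state indexed by that wire and $a$.
2. At the gate the learner picks *stop* or *go*, with ties favoring *stop*. The action *stop* ends the play. The action *go* has reward $-R_0$. After *go*, a fair sign $b$ is drawn and the play moves to a *leaf* state indexed by the wire, $a$ and $b$.
3. The leaf has the single action $b$. If the load is a number $\beta$, the reward is $ab\beta$ and the play ends. If the load is register $j$, the play moves to hub $j^{ab}$.
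4. The action at a register hub ends the play.

All other rewards are zero. Idle and short plays are padded to four steps by waiting states, whose entries stay zero. In the similarity graph, each leaf with action $b$ is joined to the hub that holds the entry $q^b$ of its wire's target. There are no other edges, so the graph is a union of stars.

By induction on $t$, all hub and leaf entries lie in $[-R_0,R_0]$, every *stop* entry is zero, and every *go* entry lies in $[-2R_0,0]$. Thus each gate always has estimated value zero and is passed with probability $\varepsilon/2$. A gate lets the learner's choice reach the target unit, but prevents values from propagating back to the source.

### 3.2 The Expected Update

For each unit put $u=(q^+-q^-)/2$ and $c=(q^++q^-)/2$. For register $j$ we write these as $x_j$ and $c_j$. For each relay let $p=\pm1$ be its greedy action, so that $pu=|u|$ and $\mathbb E a=(1-\varepsilon)p$. The entries of the empty word's relay stay zero, so its $p$ is always 1.

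Write $\bar\alpha_k=\alpha_{4k+1}$. Within one play the table moves by $O(\bar\alpha_k)$, and the learning rate moves by at most $\bar\alpha_k-\bar\alpha_{k+1}$. The conditional expectation of the change of the table over the play is therefore

$$\eta\bar\alpha_k H(Q,p)+O\big(\eta(\bar\alpha_k^2+\bar\alpha_k-\bar\alpha_{k+1})\big), \tag{3}$$

where $H$ is computed from (1) with the table frozen. The conditional second moment is $O(\eta\bar\alpha_k^2)$. Constants in this section do not depend on $\eta$ or on the schedule, and all are computable.

Let $\mu=\varepsilon/(4W)$ and $\kappa=\tau\mu(1-\varepsilon)$. In a play that is not idle, a given wire reaches a leaf with a given $b$ with probability $\mu$. It then pulls the target's entry $q^b$, with weight $\tau$, toward $ab\beta$ or toward $\gamma(c_j+ab\,x_j)$. Visits to a hub pull the entry used toward zero. Hence the components of $H$ for a unit $U$ are

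$$H_u=-\lambda_Uu-\nu_U\,p\,c+\kappa\sum_{\text{wires into }U}p_{\rm source}\;y, \tag{4}$$

$$H_c=-\lambda_Uc-\nu_U\,p\,u+\tau\mu\gamma\sum c_j. \tag{5}$$

Here $y=\beta$ for a numerical load and $y=\gamma x_j$ for the load register $j$. The sum in (5) runs over the wires into $U$ whose load is a register.

For a relay with $I$ incoming and $J$ outgoing wires,

$$\lambda_U=\tau\mu I+\frac{J}{2W},\qquad \nu_U=\frac{(1-\varepsilon)J}{2W}<\lambda_U.$$

For a register $\nu_U=0$, because $ab$ is a fair sign. All registers have the same value $\lambda_U=\lambda\le1$, namely $\mu$ times the sum of $\tau$ and the number of words shorter than $N$. We set $\beta_0=\lambda/\kappa$ and $\omega=\lambda h$.

Regard $Q$ and $p$ as step functions of $\theta$, and define

$$E(\theta)=Q(\theta)-\omega^{-1}\int_0^\theta H(Q,p),\qquad e_i=\sup_{i\le\theta\le i+1}|E(\theta)-E(i)|.$$

Let $K_i$ be the set of $k$ for which $[\theta_k,\theta_{k+1}]$ meets the *window* $[i,i+1]$. Then

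$$\mathbb E\,e_i^2\le C\eta\sum_{k\in K_i}\bar\alpha_k^2. \tag{6}$$

For the martingale part of $E$ this is Doob's inequality. The telescoping term in (3) and the interpolation error are both $O(\eta\max_{K_i}\bar\alpha_k)$. For the remaining term, $\sum_{K_i}\eta\bar\alpha_k\le3/\omega$, so Cauchy–Schwarz gives $(\sum_{K_i}\eta\bar\alpha_k^2)^2\le(3/\omega)\sum_{K_i}\eta\bar\alpha_k^3$.

### 3.3 Ties as Arithmetic

Call a sequence *small* if its $i$-th term is at most $C\sum_{l\le i}\vartheta^{\,i-l}e_l$, for constants $C$ and $\vartheta<1$. Small sequences are closed under sums and under convolution with decaying geometric sequences. A function is *small* if the suprema of its absolute value over the windows form a small sequence. A function $f$ is *small on average* if

$$[f]_i=\sup_{i\le\theta\le i+1}\Big|\int_i^\theta f\Big|$$

is a small sequence.

On a window, any table entry $Q^\circ$ is a Lipschitz function plus an error of size at most $e_i$. For bounded $f$, integration by parts therefore gives

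$$[fQ^\circ]_i\le C([f]_i+e_i). \tag{7}$$

The next lemma says that negative feedback keeps a relay near a tie. Its greedy action then alternates at the frequency needed to cancel its input.

**LEMMA 1.** *Let $\lambda'>\nu'\ge0$ and $\kappa'>0$. Let $u,c$ be bounded, with $u(0)=c(0)=0$. Let $|f|\le1$, $|p|\le1$ and $pu=|u|$. Suppose that*

$$u=\int_0^\theta\big(-\lambda'u-\nu'pc+\kappa'(f-p)\big)+E_1,\qquad c=\int_0^\theta(-\lambda'c-\nu'pu)+E_2,$$

*where the oscillations of $E_1$ and $E_2$ on the windows are bounded by a small sequence $\epsilon_i$. Then $u$ and $c$ are small, and $p-f$ is small on average.*

PROOF. On $[i,i+1]$ put $\tilde u=u-E_1+E_1(i)$ and $\tilde c=c-E_2+E_2(i)$. These functions are Lipschitz and lie within $\epsilon_i$ of $u$ and $c$. Where $|\tilde u|>\epsilon_i$, the sign of $\tilde u$ is $p$, and $p(f-p)\le0$. So $G=(|\tilde u|-\epsilon_i)^+$ satisfies, almost everywhere,

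$$\dot G\le-\lambda'G+\nu'|c|,\qquad \frac{d}{d\theta}|\tilde c|\le-\lambda'|\tilde c|+\lambda'\epsilon_i+\nu'|u|.$$

Add these inequalities, and use $|c|\le|\tilde c|+\epsilon_i$ and $|u|\le G+2\epsilon_i$. On the window we obtain

$$(|u|+|c|)(\theta)\le e^{-(\lambda'-\nu')(\theta-i)}(|u|+|c|)(i)+C\epsilon_i. \tag{8}$$

Iterating (8) shows that $u$ and $c$ are small. Solving the equation for $u$ for the integral of $f-p$ gives the last claim. ∎

### 3.4 A Proof of Theorem 1

*Registers.* Up to the error $E$, register $j$ obeys

$$\dot x_j=(p_{o_j}-x_j)/h,\qquad \dot c_j=-c_j/h. \tag{9}$$

Subtract the increment of $E$ on each window, as in Lemma 1. Since $|p_{o_j}|=1$, both $|c_j|$ and $(|x_j|-1)^+$ satisfy an inequality of the form (8). So $c_j$ is small, and so is $x-\bar x$, where $\bar x$ is the projection of $x$ on the cube.

*Relays.* We show by induction on length that $p_w-\bar x^w$ is small on average. For the empty word it is zero. For $w=vj$, the last term of (4) is

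$$\kappa\gamma(p_vx_j-p_w)=\kappa\gamma(\bar x^w-p_w)+\kappa\gamma(p_vx_j-\bar x^v\bar x_j).$$

The second summand is small on average, by (7), the induction hypothesis and the smallness of $x-\bar x$. The last term of (5) is small. Absorb the integrals of both into the errors and apply Lemma 1 with $f=\bar x^w$. This completes the induction.

For $o_j$, the last term of (4) now equals $\kappa(\Phi_j(\bar x)-p_{o_j})$ plus a function that is small on average. Since $|\Phi_j(\bar x)|\le1$, Lemma 1 shows that $p_{o_j}-\Phi_j(\bar x)$ is small on average.

*The curve.* Substituting in (9), we find that the defects

$$d_i(\theta)=x(\theta)-x(i)-\int_i^\theta F(x),\qquad i\le\theta\le i+1,$$

have suprema that form a small sequence. On each window define

$$z(\theta)=x(i)+\int_i^\theta F(x)+(\theta-i)\,d_i(i+1).$$

This curve is bounded and Lipschitz, and $z(0)=0$. Since $F$ is Lipschitz on bounded sets, $\Delta_i$ is small. Young's convolution inequality gives

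$$\sum(1+i)^q\Delta_i^2\le C\sum(1+i)^qe_i^2.$$

Each $k$ lies in at most three sets $K_i$, and for these $i\le\alpha_1+\dots+\alpha_{4k+1}$. So (6) yields (2).

*The rest of the table.* By (6), $e_i\to0$ almost surely, and then every small sequence tends to zero. Suppose that $x$ converges. Then all hub entries converge, and each $p$ has a constant $p^\infty$ with $[p-p^\infty]_i\to0$.

For a leaf entry $Q^\circ$, the component of $H$ has the form $\sum_l\pi_l(y_l-Q^\circ)$. The weights $\pi_l$ are affine in the $p$'s, and their sum is bounded below by a positive constant. The targets $y_l$ are affine in the hub entries. By (7), we may replace the weights and targets by their limiting values, at the cost of an error whose window oscillations tend to zero. What remains is a stable scalar linear equation, so $Q^\circ$ converges.

The same argument then applies to the *go* entries, whose targets are affine in the leaf entries. All other entries are zero. Conversely, if the table converges, so does $x$. ∎

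**COROLLARY 1.** *Let $\mathcal A$ be a compact asymptotically stable invariant set of any polynomial vector field, and let $\delta>0$. For every admissible schedule there is a game in which, with probability at least $1-\delta$, the limit set of $x$ is an invariant subset of an affine copy of $\mathcal A$.*

PROOF. Move $\mathcal A$ into the open cube so that it contains 0. Multiply the field by $\prod_j(1-x_j^2)$, which makes it inward and only changes time inside the cube. The set $\mathcal A$ has a smooth strict Lyapunov function [23]. By (2), for small $\eta$ the errors are uniformly small with probability at least $1-\delta$, and they tend to zero. So $z$ stays in a sublevel set and approaches $\mathcal A$. Limits of time shifts of $z$ are solutions, so its limit set is invariant. ∎

The learner can thus be driven onto a periodic orbit, a quasi-periodic torus of any dimension, or a chaotic attractor.

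## 4. UNDECIDABILITY OF CONVERGENCE

Our main result is the following.

**THEOREM 2.** *There is a game with a similarity graph, specified except for its rewards, and an algorithm that assigns rational rewards to each Turing machine, such that for every admissible schedule:*

*(a) if the machine does not halt, the table converges with probability one;*

*(b) if the machine halts, the table fails to converge with positive probability.*

*Given a rational $\delta>0$, the algorithm can also change the start distribution so that (a) and (b) still hold, and the probability in (b) is at least $1-\delta$ when $\alpha_t=1/t$.*

The convergent instances are therefore not recursively enumerable. Any sound family of finitely checkable certificates, such as contraction conditions or Lyapunov functions, leaves some convergent game uncertified.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [15] in the following form. There are fixed $k,d\ge1$ such that from any machine one can compute an integer polynomial $P$, in $k$ variables and of degree at most $d$, that has an integer zero if and only if the machine halts.

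Theorem 1 does not finish the job, since noise can corrupt a computation and a running computation does not converge. We need a flow that searches for a zero of $P$, corrects its own errors, and shrinks to a point while the search keeps failing.

**PROPOSITION 1.** *There are integers $n,N,Z$, depending only on $k$ and $d$, with the following property. From $P$ one can compute a rational polynomial field $F$ on $\mathbb R^n$ of degree at most $N$, a rational point $x^0$, and integers $R,L_0\ge4$, such that $F$ is inward on $x^0+[-R,R]^n$ and the statements below hold. In them, $\rho$ denotes the first coordinate and $z$ is any Lipschitz curve with $z(0)=x^0$.*

*(a) If $P$ has no integer zero, then $0$ is the only solution of $\dot x=F(x)$ that is bounded on all of $\mathbb R$.*

*(b) If $P$ has an integer zero, there is a number $\Lambda$ such that $|\dot z-F(z)|\le\min(2L_0+\theta,\Lambda)^{-Z}$ implies that $\rho\ge\Lambda^{-1/2}$ along $z$ and that $z$ does not converge.*

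*(c) If $P$ has no integer zero and $|\dot z-F(z)|\le(2L_0+\theta)^{-Z}$, then $\int_0^\infty\rho^{2Z}d\theta\le L_0^{-2}$ along $z$.*

The proposition bears on Arnold's question about deciding the stability of polynomial fields [3]. We use it as a tool and make no priority claim for that aspect.

### 4.1 A Flow That Searches for Integers

Put $m=2k+3$, $A=d+4$ and $B=A(m+1)$. Write a point with $\rho\ne0$ as

$$x=(\rho,\rho\xi),\qquad \xi=(\zeta_1,\dots,\zeta_m,\psi_0,\dots,\psi_k)\in\mathbb C^{m+k+1},\qquad L=\rho^{-2}.$$

The $\zeta_l$ are oscillators and the $\psi_j$ are filters. The numbers $L\operatorname{Im}\zeta_1,\dots,L\operatorname{Im}\zeta_m$ are the *search variables*. We name them, in order, $X_0,\dots,X_k,Y_0,\dots,Y_k,Y_*$. As $\rho$ shrinks, their range grows.

Let $P^h(X)=X_0^dP(X_1/X_0,\dots,X_k/X_0)$, which is a polynomial, and define

$$D=\sum_{j=0}^k|Y_j\psi_j-1|^2+P^h(X)^2+\big((X_0-3)^2+Y_*^2-1\big)^2,$$

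$$S=1+(L^{2d+1}D)^{B+1},\qquad \Gamma=\frac{L_0}{L}\,(1+|\xi|^2)^{M+A+2}.$$

The integers $M$ and $L_0$ are chosen below. With a prime denoting differentiation in an internal time $\sigma$, the dynamics are

$$\begin{aligned}
\zeta_l'&=(\mathrm iL^{Al}+1-|\zeta_l|^2)\,\zeta_l,\\
\psi_j'&=\mathrm iL\,(\operatorname{Im}\zeta_{j+1}')\,\psi_j+1-\psi_j,\\
L'&=L^{-A}\Big(L^{-B}-\frac{1-\Gamma}{S}\Big).
\end{aligned} \tag{10}$$

In the second line, $\zeta'_{j+1}$ abbreviates the right side of the first. The quantity $D$ will be very small only near a zero of $P$. The range $L$ grows slowly, except at such moments, when it is pushed back.

Change time by $d\sigma/d\theta=L^{-M}S$. In the coordinates $x$, system (10) becomes $\dot x=F(x)$, where

$$F(x)=L^{-M}S\,(0,\rho\xi')-\tfrac12L^{-M-A-1}\big(SL^{-B}-1\big)x-\tfrac12L_0|x|^{2(M+A+2)}x. \tag{11}$$

Choose $M\ge(4d+5)(B+1)$, depending only on $k$ and $d$, so large that the first two terms of (11) are polynomials in $x$ divisible by $\rho$. This defines $F$ everywhere. Put $Z=M+A+B+3$.

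Let $L_0$ be a large perfect square. Let $x^0$ be the point with $\rho=L_0^{-1/2}$ and all $\zeta_l=\psi_j=1$. Unless stated otherwise, constants in $O(\cdot)$ below are computable from $P$ and do not depend on $L_0$. A sufficiently large $L_0$ is therefore computable.

In (11), the term containing $SL^{-B}$ is a nonpositive multiple of $x$. The last term has higher degree than all the remaining ones. So $F$ is inward on $x^0+[-R,R]^n$ for a large computable $R$.

### 4.2 The Integrality Test

Call a curve *regular* on an interval if $L\ge L_0/2$, $|\zeta_l|\le2$ and $|\psi_j|\le2$ there, and one of the following holds:

- it solves (10) exactly; or
- it solves each equation of (10) up to an error $L^{-A-B-1}$, and all $|\zeta_l|\ge1/2$.

On a regular curve $\Gamma=O(1)$, $L'=O(L^{-A})$ and $S\le L^M$.

Put $v_j=e^{-\mathrm iX_j}\psi_j$. Let $J_0(\varrho)$ be the mean of $e^{-\mathrm i\varrho\sin\varphi}$ over $\varphi\in[0,2\pi]$. This is the Bessel function. It is real, $|J_0|\le1$, and

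$$J_0(\varrho)=\sqrt{2/(\pi\varrho)}\,\big(\cos(\varrho-\pi/4)+O(1/\varrho)\big).$$

**LEMMA 2.** *On a regular curve $v_j'=O(1)$, and there is $\tilde v_j=v_j+O(L^{-A})$ with*

$$\tilde v_j'=J_0(L|\zeta_{j+1}|)-\tilde v_j+O(L^{-d-3}). \tag{12}$$

PROOF. Differentiating $v_j$ and using (10) gives

$$v_j'=e^{-\mathrm iX_j}-v_j+O(L^{-A}).$$

If $\zeta_{j+1}\equiv0$, take $\tilde v_j=v_j$. Otherwise write $X_j=\varrho\sin\varphi$, with $\varrho=L|\zeta_{j+1}|$ and $\varphi=\arg\zeta_{j+1}$. Then $\varrho'=O(L)$ and $\varphi'=\Omega+O(1)$, where $\Omega=L^{A(j+1)}$. The function

$$\Psi(\varrho,\varphi)=\int_0^\varphi\big(e^{-\mathrm i\varrho\sin\chi}-J_0(\varrho)\big)\,d\chi$$

is periodic in $\varphi$. Both $\Psi$ and $\partial_\varrho\Psi$ are bounded by absolute constants. Hence

$$(\Psi/\Omega)'=e^{-\mathrm iX_j}-J_0(\varrho)+O(L^{1-A}).$$

Take $\tilde v_j=v_j-\Psi/\Omega$, and recall that $A-1=d+3$. ∎

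Since $J_0$ is real, $y=L^{d+3}\operatorname{Im}\tilde v_j$ satisfies $|y|'\le-|y|/2+O(1)$. It follows that

$$|\operatorname{Im}v_j|\le L^{-d-1} \tag{13}$$

in two situations. The first is a regular curve starting at $x^0$, where $v_j=1$. The second is a curve that is regular for an infinite internal past, since $y$ then grows at most polynomially backward in time.

**LEMMA 3.** *Suppose that $P$ has no integer zero. On a regular curve satisfying (13), $L'\ge\frac12L^{-A-B}$.*

PROOF. Suppose that $D\le L^{-2d}$ at some time. Then $|Y_jv_je^{\mathrm iX_j}-1|\le L^{-d}$. By (13), $|Y_j\operatorname{Im}v_j|\le2L^{-d}$, so $|Y_j\operatorname{Re}v_j|\ge1/4$. Taking imaginary parts gives $|\sin X_j|\le12L^{-d}$.

Thus $X_j=\pi n_j+O(L^{-d})$ for integers $n_j$. The last term of $D$ gives $(X_0-3)^2\le1+L^{-d}$, which forces $n_0=1$. The gradient of $P^h$ is $O(L^{d-1})$ in the relevant range, so

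$$\pi^d|P(n_1,\dots,n_k)|\le|P^h(X)|+O(1/L)<1.$$

This makes $(n_1,\dots,n_k)$ a zero of $P$, a contradiction. So $D>L^{-2d}$ and $S>L^{B+1}$. By (10), $L'\ge L^{-A-B}-2L^{-A-B-1}$, which proves the claim. ∎

### 4.3 A Proof of Proposition 1

*Part (a).* Let $x$ be a solution bounded on $\mathbb R$. The plane $\rho=0$ is invariant, and only the last term of (11) acts on it. A solution in this plane that is bounded on $\mathbb R$ must be zero.

Suppose then that $\rho$ never vanishes. Boundedness gives a positive lower bound on $L$, and $L'\ge-L^{-A}$. So $L$ grows at most linearly backward in internal time. If the internal past were finite, $L$ would be bounded on it. Then $d\sigma/d\theta\ge L^{-M}$ would be bounded below for all negative $\theta$, a contradiction. The internal past is therefore infinite. This has three consequences.

- We have $|\zeta_l|\le1$, since a larger modulus blows up in finite backward time.
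- We have $|\psi_j|\le1$. Otherwise $|\psi_j|'\le1-|\psi_j|$ forces exponential growth backward, whereas $|\psi_j|\le|x|\sqrt L$.
- We have $L\ge L_0$. Below $L_0$ we have $\Gamma\ge1$ and $L'\ge L_0^{-A-B}$, so $L$ would reach zero in finite backward time.

The solution is thus regular, and (13) holds. By Lemma 3, $L^{A+B+1}$ increases at a rate bounded below by a positive constant throughout an infinite past. This is impossible for a positive quantity.

*Perturbed curves.* Let $z$ satisfy the bound in (b), with $\Lambda>2L_0$. We allow $\Lambda=\infty$, to cover (c). We claim that $z$ is regular, with $L\ge L_0$, as long as $L<\Lambda$.

Consider the maximal interval on which

$$L_0/2<L<\min(2L_0+\theta,\Lambda),\qquad 1/2<|\zeta_l|<2,\qquad|\psi_j|<2.$$

There $|\dot z-F(z)|\le L^{-Z}$. Passing to the variables $(\xi,L)$ and to internal time multiplies this error by $O(L^{M+3/2})$. The result is at most $L^{-A-B-1}$, so the curve is regular. By (10), the moduli of $\zeta_l$ and $\psi_j$ cannot reach their bounds, and $L'>0$ whenever $L\le L_0$. Also $|dL/d\theta|\le|L'|<1$, because $S\le L^M$. So the interval can end only at $L=\Lambda$, as claimed.

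*Part (c).* The curve is regular forever, and (13) holds. By Lemma 3, $dL/d\theta\ge\frac12L^{3-Z}$. Therefore

$$\int_0^\infty L^{-Z}d\theta\le\int_{L_0}^\infty2L^{-3}\,dL=L_0^{-2}.$$

*Part (b).* Let $P(n_1,\dots,n_k)=0$ and $n_0=1$. Take $\Lambda$ very large, with $\Lambda\equiv\pi/4\pmod{2\pi}$. Constants may now depend on this zero, but not on $\Lambda$.

Suppose that $L$ reaches $\Lambda$. Consider the passage from its last visit to $\Lambda-1$ until its first arrival at $\Lambda$. During the passage $\Gamma\le1/2$, so

$$L'\le3\Lambda^{-A-B}\ \text{ always},\qquad L'\le-\tfrac15\Lambda^{-A}\ \text{ when }S\le2. \tag{14}$$

In particular, the passage lasts more than $2\Lambda+1$ units of internal time.

After $\Lambda$ units, $|\zeta_l|=1+O(\Lambda^{-A})$. From then on $L|\zeta_l|\in[\Lambda-1.1,\Lambda+0.1]$, where $J_0\ge1/(4\sqrt\Lambda)$. Let $\sigma_0$ be the time one unit before the passage ends. By (12), each $v_j(\sigma_0)$ is within $O(\Lambda^{-d-3})$ of a real number $\bar v_j\in[1/(4\sqrt\Lambda),1]$. Give the search variables the targets

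$$X_j=\pi n_j,\qquad Y_j=(-1)^{n_j}/\bar v_j,\qquad Y_*=\sqrt{1-(\pi-3)^2}.$$

All targets are at most $\Lambda/2$ in absolute value. Each is therefore attained at some angle of its oscillator, with the amplitude measured at $\sigma_0$. Mark an arc of length $\Lambda^{-d-3}$ around each such angle.

Oscillator $l$ turns at speed $(1+o(1))\Lambda^{Al}$. The first oscillator crosses its whole arc within time $O(\Lambda^{-A})$ after $\sigma_0$. A crossing by oscillator $l$ lasts at least $\frac12\Lambda^{1-A(l+1)}$, which allows two full turns of oscillator $l+1$. Choosing nested crossings, we obtain an interval of length at least $\frac12\Lambda^{1-B}$ on which all the oscillators are in their arcs.

On this interval each search variable is within $O(\Lambda^{-d-2})$ of its target, and $v_j=\bar v_j+O(\Lambda^{-d-3})$. Since $Y_j=O(\sqrt\Lambda)$, it follows that $D=O(\Lambda^{-2d-3})$, and so $S\le2$. By (14), the change of $L$ over the last unit of the passage is at most

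$$3\Lambda^{-A-B}-\tfrac1{10}\Lambda^{1-A-B}<0.$$

This contradicts the fact that the passage ends at the first arrival at $\Lambda$.

Hence $L<\Lambda$ forever. Internal time then tends to infinity, and the coordinate $\rho\zeta_1$ turns forever with modulus at least $\frac12\Lambda^{-1/2}$. So $z$ does not converge. ∎

### 4.4 A Proof of Theorem 2

From the machine compute $P$, and then $F$, $x^0$ and $R$. Apply Theorem 1, with $\eta=1/2$, to the field $F(x^0+Rx)/R$. Its dimension and degree bound are fixed, so only the rewards depend on the machine. The curve $\hat z=x^0+Rz$ starts at $x^0$, and on $[i,i+1]$ its derivative is within $R\Delta_i$ of $F(\hat z)$. Almost surely $\Delta_i\to0$, and the table converges if and only if $\hat z$ does.

Suppose that the machine does not halt. By the Arzelà–Ascoli theorem, any sequence of shifts of $\hat z$ by times tending to infinity has a subsequence that converges locally uniformly. The limit solves $\dot x=F(x)$ and is bounded on $\mathbb R$. By Proposition 1(a) it is zero. So $\hat z\to0$, which proves (a) for every $\eta$.

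Suppose that the machine halts. With probability $(1-\eta)^K$ the first $K$ plays are idle. The table is then still zero, and learning starts afresh with the schedule $(\alpha_t)_{t>4K}$. Conditionally on this event, (2) and Markov's inequality give

$$\Pr\big(\sup_iR\Delta_i>\Lambda^{-Z}\big)\le C_0R^2\Lambda^{2Z}\sum_{t>4K}\alpha_t^2.$$

This is below $1/2$ for large $K$. Proposition 1(b) now proves (b), again for every $\eta$.

Finally, let $\alpha_t=1/t$. The series in (2) then converges for every $q$. Taking $q=2Z$, we get

$$\Pr\big(R\Delta_i>(2L_0+i+1)^{-Z}\text{ for some }i\big)\le C'\eta, \tag{15}$$

where $C'$ is computable from the machine. Choose a rational $\eta\le\min(1/2,\delta/C')$. Outside the event in (15), the hypothesis of Proposition 1(b) holds whatever the value of $\Lambda$. This proves the last claim. ∎

## 5. CONSEQUENCES FOR THE LEARNED POLICY

The oscillation in Theorem 2(b) may be very small, since its size depends on the zeros of $P$. The same construction also makes the learner's eventual choice of action unpredictable, with a gap between action values that does not depend on the machine.

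**THEOREM 3.** *Let $\alpha_t=1/t$. From a Turing machine and a rational $\delta>0$ one can compute a game, a similarity graph, and a state with two actions whose optimal values are $\gamma\varepsilon/8$ and $0$, such that the following holds with probability at least $1-\delta$. If the machine does not halt, the greedy action in that state is eventually always the better one. If it halts, the greedy action is eventually always the worse one.*

PROOF. Add to the field of Proposition 1 a coordinate $\ell$ with

$$\dot\ell=\rho^{2Z}(1-\ell),\qquad\ell(0)=0.$$

This component is inward on $[-1,1]$. Rescale the other coordinates as in Section 4.4 and build the game of Section 3.1, with one addition. For each register $j$, add a *probe* state with two actions:

- *read* has reward 0. It leads to hub $j^+$ with probability $\varepsilon/4$. With probability $1/2$ it leads to a gate whose action *go* leads to $j^-$. Otherwise the play ends.
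- *take* has reward $\gamma\varepsilon/8$. With probability $1/2$ each, it leads to a gate in front of $j^+$ or to a gate in front of $j^-$.

A play that is not idle starts at each probe with probability $1/W$, where $W$ now counts both wires and probes. Under either action, each of the two hubs is visited with probability $\varepsilon/4$. The probes thus add $\mu$ to $\lambda$ and leave the form of (4) and (5) unchanged, so the proof of (2) still applies. Register hubs and these gates have optimal value zero. The optimal values of *take* and *read* are therefore as stated.

Choose $\eta$ as in (15). With probability at least $1-\delta$, the curve solves the extended system with error at most $(2L_0+\theta)^{-Z}$. If the machine halts, Proposition 1(b) gives $\rho^{2Z}\ge\Lambda^{-Z}$, so $\ell\to1$. If it does not, Proposition 1(c) shows that $\ell$ converges, to a limit of absolute value at most $L_0^{-2}+(2L_0)^{1-Z}<1/2$.

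In both cases the entry $q^+$ of the register for $\ell$ has the same limit $\ell_\infty$. Each entry of that register's probe is pulled toward a convergent target, at a rate bounded below and with window errors tending to zero. The estimate for *take* therefore tends to $\gamma\varepsilon/8$, and the estimate for *read* tends to $\gamma\varepsilon\ell_\infty/4$. The first is larger when $|\ell_\infty|<1/2$, and the second is larger when $\ell_\infty=1$. ∎

## 6. CONCLUSION

We have shown that constant spreading, combined with an ε-greedy policy, lets a finite game impose any polynomial dynamics on the learner. As a result, neither convergence nor the action eventually preferred can be decided. A fixed policy restores convergence, and so does the vanishing schedule of [17]. Weakening the spreading does not, since the theorems hold for every rational $\tau\in(0,1]$. Convergence theory for persistent generalization must therefore restrict the class of games or be content with sufficient conditions.

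Our games are engineered, and the theorems say nothing about a particular domain such as grid soccer. The proofs use state-dependent action sets, a fixed tie-breaking order and a learning rate common to all entries. They do not cover Boltzmann exploration or learning rates based on visit counts. It also remains open whether the probability in Theorem 2(b) can be raised to one, and how few states suffice for undecidability.
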